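# A Short Proof of the Optimal Decision Rules for the Multi-Stage Mean-Shortfall Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siegmann and Lucas (2000) found the optimal decision rules of an investor who trades off expected final wealth against expected shortfall. Their model has one risk-free and one risky asset. The risky returns are independent and absolutely continuous, with support $(0,\infty)$ and finite means above the risk-free return, and risk aversion exceeds a lower bound at every stage. This paper gives a short proof of their multi-stage theorem under the same assumptions. A two-state Markov chain, built from the returns before any policy is chosen, expresses the objective of every policy as one constant minus a nonnegative penalty. The piecewise linear rule is the only policy with zero penalty. Existence, uniqueness and the optimal value follow without dynamic programming, and the first order condition is then a one-line computation.

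**Keywords:** downside risk, stochastic programming, decision rules, expected shortfall, martingale duality.

## 1 Introduction

Planning models for pension funds and insurers often weigh expected wealth against the expected shortfall below a benchmark. Such models are usually solved numerically on a scenario tree, as in Cariño et al. (1994). Siegmann and Lucas (2000), henceforth SL, solved a prototype analytically. Their Theorem 3.1 gives the first order condition at each stage, and their Corollary 3.1 turns it into a decision rule that is V-shaped in the surplus of wealth over the discounted benchmark.

SL argue by dynamic programming. They differentiate a sequence of value functions along the optimal decisions, show by induction that the probability of a final shortfall depends only on the sign of the current surplus, and appeal at each stage to a separate analysis of the one-period problem. The model is studied further in Siegmann and Lucas (2005). Strub et al. (2019) obtain a V-shaped policy for a mean-CVaR problem with several risky assets, by embedding it in problems with piecewise linear utility. Related results for prospect-theory investors are in He and Zhou (2011) and Shi et al. (2015). Gaudenzi and Vellekoop (2018) propagate piecewise linear value functions backwards on finite state spaces.

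The contribution of this paper is a proof that rests on a single identity. The assumptions are those of SL: one risky asset, independent absolutely continuous returns with support $(0,\infty)$, finite positive risk premia, and a stagewise lower bound on risk aversion. From the returns we construct a random sign $\sigma_n$ such that every policy, with final surplus $S_n$, satisfies

$$\text{objective}=\text{constant}-\lambda\,\mathbb E[-\sigma_nS_n]^+ .$$

Here $\lambda$ is the weight on shortfall and $[y]^+=\max(y,0)$. Neither the constant nor $\sigma_n$ depends on the policy. The best the investor can do is to make $S_n$ agree in sign with $\sigma_n$, and exactly one policy does so.

The ingredients have earlier sources. Bounding a concave utility by a linear function whose slope is a martingale density is the standard verification step of convex duality, see Karatzas et al. (1991). Rásonyi and Stettner (2005) construct martingale measures from optimal strategies in discrete time. For kinked linear utility, the bound underlies the gain-loss duality of Bernardo and Ledoit (2000) and is explicit in Biagini and Pınar (2013). The thresholds, their recursion and the insight that only the sign of the surplus matters are due to SL. The step taken here is to define the signs first, without reference to a policy. This gives the density explicitly, so that no duality theorem is needed. No result from these papers is used in the proofs.

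Section 2 shows the idea for one period. Section 3 states the multi-stage theorem and two complements. Section 4 compares the proof with the earlier arguments. The proofs are in the appendix.

## 2 The single-period problem

### 2.1 Setup

The risk-free asset has gross return $r>0$. The risky return $u$ has an absolutely continuous distribution function $G$ with support $(0,\infty)$, so every open interval of positive numbers has positive probability. The risk premium $\mu=\mathbb E[u]-r$ is finite and positive.

An investor with wealth $W_0$ puts an amount $X_0\in\mathbb R$ in the risky asset and obtains $W_1=rW_0+X_0(u-r)$. Given a benchmark $W_1^B$ and a weight $\lambda>0$, she maximizes $\mathbb E[W_1]-\lambda\mathbb E[W_1^B-W_1]^+$. In terms of the surpluses $S_0=W_0-W_1^B/r$ and $S_1=W_1-W_1^B$, this amounts to

$$\max_{X_0}\ \mathbb E\big[S_1-\lambda[-S_1]^+\big],\qquad S_1=rS_0+X_0(u-r). \tag{1}$$

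We write $\operatorname{sgn}y=+$ for $y\ge0$ and $\operatorname{sgn}y=-$ for $y<0$. In products, signs stand for $\pm1$.

### 2.2 Solution by a linear bound

Define

$$H(t)=\int_{u<t}(r-u)\,dG(u). \tag{2}$$

**Lemma 2.1** *If $0<c<H(r)$, the equation $H(t)=c$ has exactly two roots, $\bar u^+\in(0,r)$ and $\bar u^-\in(r,\infty)$.*

**Proof:** In the appendix.

Suppose that $H(r)>\mu/\lambda$. Take $c=\mu/\lambda$ and $t=\bar u^{\operatorname{sgn}S_0}$, and put $Z=1+\lambda I_{\{u<t\}}$. Then $\mathbb E[Z(u-r)]=\mu-\lambda H(t)=0$. Since $s-\lambda[-s]^+$ is the smaller of $s$ and $(1+\lambda)s$, every $X_0$ satisfies

$$\mathbb E\big[S_1-\lambda[-S_1]^+\big]\le\mathbb E[ZS_1]=rS_0\,\mathbb E[Z]. \tag{3}$$

The choice $X_0=rS_0/(r-t)\ge0$ gives $S_1=X_0(u-t)$ and turns (3) into an equality, so it is optimal.

With several periods, the only change is that the threshold for each period is selected by whether the preceding return fell below its own threshold.

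## 3 The multi-stage problem

Let $u_1,\dots,u_n$ be independent. Their distribution functions $G_i$ may differ, and each satisfies the assumptions of Subsection 2.1. Define $\mu_i$ and $H_i$ accordingly. A *policy* is a sequence $X=(X_0,\dots,X_{n-1})$ of integrable real random variables, where $X_i$ is a function of $u_1,\dots,u_i$. Integrability is no restriction: without it the expected shortfall is infinite, as shown at the end of the appendix. The problem is

$$\max_X\ J(X)=\mathbb E[W_n]-\lambda\,\mathbb E[W_n^B-W_n]^+,\qquad W_i=rW_{i-1}+X_{i-1}(u_i-r). \tag{4}$$

With $W_i^B=W_n^B/r^{n-i}$, the surplus $S_i=W_i-W_i^B$ obeys

$$S_i=rS_{i-1}+X_{i-1}(u_i-r). \tag{5}$$

The solution involves constants that are computed backwards from $p_n^-=1$ and $p_n^+=0$. Given $p_i^->p_i^+\ge0$, put

$$\Phi_i(t)=p_i^-\int_{u<t}(r-u)\,dG_i(u)+p_i^+\int_{u\ge t}(r-u)\,dG_i(u)-\frac{\mu_i}{\lambda}. \tag{6}$$

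The two integrals sum to $-\mu_i$, so

$$\Phi_i(t)=(p_i^--p_i^+)\Big(H_i(t)-\frac{\mu_i}{\lambda_i}\Big),\qquad \lambda_i=\frac{p_i^--p_i^+}{1/\lambda+p_i^+}>0. \tag{7}$$

The lower bound on risk aversion at stage $i$ is

$$H_i(r)>\mu_i/\lambda_i,\qquad\text{or equivalently}\qquad \Phi_i(r)>0. \tag{8}$$

Under (8), Lemma 2.1 shows that $\Phi_i$ has exactly two zeros, $0<\bar u_i^+<r<\bar u_i^-$. Set

$$p_{i-1}^{\pm}=p_i^-\,G_i(\bar u_i^{\pm})+p_i^+\big(1-G_i(\bar u_i^{\pm})\big). \tag{9}$$

Because $G_i(\bar u_i^-)>G_i(\bar u_i^+)$, we again have $p_{i-1}^->p_{i-1}^+\ge0$, and the recursion can continue.

**Theorem 3.1** *Let the returns be as above, and let (8) hold for $i=n,\dots,1$.*

*(a) Problem (4) has an optimal policy, unique up to null sets. It is given by*

$$X_{i-1}^*=\frac{rS_{i-1}}{r-\bar u_i^{\operatorname{sgn}S_{i-1}}},\qquad i=1,\dots,n. \tag{10}$$

*If $S_0\neq0$, then under this policy $\Pr(S_n<0\mid u_1,\dots,u_i)=p_i^{\operatorname{sgn}S_i}$.*

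*(b) The optimal value of the problem started at time $i$ with surplus $s$ is*

$$V_i(s)=W_n^B+r^{n-i}\big(1+\lambda p_i^{\operatorname{sgn}s}\big)s. \tag{11}$$

*(c) Given $W_{i-1}$, and with all later decisions taken optimally, the first order condition with respect to $X_{i-1}>0$ is*

$$\Phi_i(\bar u_i)=0,\qquad \bar u_i=r+\frac{W_i^B-rW_{i-1}}{X_{i-1}}. \tag{12}$$

**Proof:** In the appendix.

Part (c), with recursion (9), is Theorem 3.1 of SL. The range $X_{i-1}>0$ is implicit in their formula, and by (10) it contains the optimum whenever the surplus is nonzero. Part (a) contains their Corollary 3.1 and, for $n=1$, their Theorem 2.1.

Two misprints in SL have been corrected. First, the indices in (9) follow their derivation (A21), whereas their displays (13) and (14) index the distribution and thresholds one period too early. Second, their condition (17), which their proof invokes, is printed with the inequality reversed. The direction in (8) agrees with their one-period condition (3), and the next result shows that it is needed.

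**Proposition 3.1** *Let the returns be as above, and suppose that (8) holds for all $i>k$ but fails for $i=k$. Then (4) does not have a unique optimal policy, and it has none if $S_0\ne0$. If $\Phi_k(r)<0$, the objective is unbounded above.*

**Proof:** In the appendix.

SL state in a footnote, without proof, that their results carry over to discrete distributions with considerably more work. In the present argument it is enough to express the thresholds as quantile levels.

**Proposition 3.2** *Assume only that the $u_i$ are independent and integrable, with $\mu_i>0$ and quantile functions $Q_i$. Modify the recursion as follows. At each stage require $\mathbb E[r-u_i]^+>\mu_i/\lambda_i$, let $\alpha_i^+<\alpha_i^-$ be the two roots of*

$$\int_0^\alpha\big(r-Q_i(v)\big)\,dv=\mu_i/\lambda_i, \tag{13}$$

*put $\bar u_i^\pm=Q_i(\alpha_i^\pm)$, and replace $G_i(\bar u_i^\pm)$ by $\alpha_i^\pm$ in (9). Then (10) is an optimal policy and (11) holds. Uniqueness is not asserted.*

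**Proof:** In the appendix.

## 4 Conclusions and discussion

The two equations that define the constants have direct meanings. Recursion (9) says that $p_i^{\sigma_i}$ is a martingale along a chain of signs $\sigma_i$. The equation $\Phi_i=0$ says that excess returns have conditional mean zero once the event $\sigma_n=-$ receives the extra weight $\lambda$. Together they give the identity on which the proof rests.

Compared with SL, the proof needs no differentiation through optimal decisions, no second order condition and no prior solution of the one-period problem. It also establishes the existence and global optimality of the policy directly.

The shortest alternative I know uses positive homogeneity to show that each value function is linear on either side of zero. I recall this device from Shi et al. (2015) and Strub et al. (2019). It gives the shape of the rule quickly. To reach Theorem 3.1, however, one must still:

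1. justify the Bellman recursion;
2. show that each one-step maximum is attained;
3. exclude short positions;
4. locate the maximizer by differentiation and show that it is unique;
5. substitute it back to identify the slopes with the constants in (9).

Here these steps are replaced by identity (A4) and its equality case. A derivative is taken only after the problem has been solved, because part (c) is a statement about one. This comparison concerns the method: I did not have access to the full texts of those two articles or of Siegmann and Lucas (2005).

The argument relies on independent returns, a single kink in the objective and the absence of bounds on the positions. It makes no claim about models without these features.

## Appendix: Proofs

**Proof of Lemma 2.1:**

The function $H$ is continuous because $G$ has no atoms, and it vanishes for $t\le0$. By the support assumption it increases strictly on $[0,r]$ and decreases strictly on $[r,\infty)$, with limit $-\mu<0$. The intermediate value theorem gives exactly one root on each side of $r$. ∎

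**Proof of Theorem 3.1:**

Write $\mathbb E_i$ for expectation given $u_1,\dots,u_i$. Definition (6) can be written as

$$\mathbb E\Big[\big(1+\lambda p_i^{\operatorname{sgn}(u_i-t)}\big)(u_i-r)\Big]=-\lambda\Phi_i(t),\qquad t\in\mathbb R. \tag{A1}$$

*Step 1: the identity.* Define

$$\sigma_0=\operatorname{sgn}S_0,\qquad t_i=\bar u_i^{\sigma_{i-1}},\qquad \sigma_i=\operatorname{sgn}(u_i-t_i),\qquad Z=1+\lambda I_{\{\sigma_n=-\}}. \tag{A2}$$

None of these depends on the policy. By independence and (9), $\mathbb E_{i-1}[p_i^{\sigma_i}]=p_{i-1}^{\sigma_{i-1}}$. Since $Z=1+\lambda p_n^{\sigma_n}$, it follows that $\mathbb E_i[Z]=1+\lambda p_i^{\sigma_i}$. Hence, by (A1),

$$\mathbb E_{i-1}[Z(u_i-r)]=-\lambda\Phi_i(t_i)=0. \tag{A3}$$

Take any policy. The variable $Z$ is bounded, and $X_{i-1}(u_i-r)$ is integrable by independence. So (5) and (A3) give $\mathbb E[ZS_i]=r\,\mathbb E[ZS_{i-1}]$, and therefore $\mathbb E[ZS_n]=r^nS_0\,\mathbb E[Z]$. Checking the two values of $\sigma_n$ shows that

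$$S_n-\lambda[-S_n]^+=ZS_n-\lambda[-\sigma_nS_n]^+ .$$

Taking expectations yields

$$\boxed{\,J(X)=W_n^B+r^n\big(1+\lambda p_0^{\sigma_0}\big)S_0-\lambda\,\mathbb E[-\sigma_nS_n]^+ .\,} \tag{A4}$$

*Step 2: rule (10) makes the last term zero.* The rule defines a policy, since $|X_{i-1}^*|$ is at most a constant times $|S_{i-1}|$ and so is integrable by induction. We have $\sigma_0S_0\ge0$. Suppose that $\sigma_{i-1}S_{i-1}\ge0$. As $r-t_i$ has sign $\sigma_{i-1}$, (10) and (5) give

$$X_{i-1}^*=\frac{rS_{i-1}}{r-t_i}\ge0,\qquad S_i=X_{i-1}^*(u_i-t_i), \tag{A5}$$

so $\sigma_iS_i\ge0$. By induction $\sigma_nS_n\ge0$, and (A4) shows that the rule is optimal with value $V_0(S_0)$. The same result for the last $n-i$ periods is (b).

If $S_0\ne0$, (A5) shows that almost surely no $S_i$ vanishes. Then $\operatorname{sgn}S_i=\sigma_i$, and the conditional probability in (a) is $\mathbb E_i[p_n^{\sigma_n}]=p_i^{\sigma_i}$.

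*Step 3: no other policy does.* By (A4) and Step 2, any optimal policy has $\sigma_nS_n\ge0$ almost surely. Suppose that $\sigma_iS_i\ge0$ almost surely. By independence and the support assumption, for almost every history up to time $i-1$ the affine function

$$u\mapsto rS_{i-1}+X_{i-1}(u-r)$$

is nonpositive on $(0,t_i)$ and nonnegative on $(t_i,\infty)$. It therefore vanishes at $t_i$ and has nonnegative slope. That is, $rS_{i-1}=X_{i-1}(r-t_i)$ with $X_{i-1}\ge0$. Thus $\sigma_{i-1}S_{i-1}\ge0$, and $X_{i-1}$ satisfies (10). Backward induction completes (a).

*Step 4: the first order condition.* Given $S_{i-1}=s$, choosing $X_{i-1}=x>0$ and continuing optimally yields $\mathbb E[V_i(rs+x(u_i-r))]$. The argument of $V_i$ equals $x(u_i-\bar u_i)$, with $\bar u_i$ as in (12), and is almost surely nonzero. Since $V_i$ is Lipschitz, dominated convergence allows differentiation under the expectation. By (11) and (A1),

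$$\frac{d}{dx}\,\mathbb E\big[V_i(rs+x(u_i-r))\big]=-\lambda r^{n-i}\,\Phi_i(\bar u_i).$$

This proves (c). ∎

**Proof of Proposition 3.1:**

Conditionally on $u_1,\dots,u_k$, Theorem 3.1 applies to the last $n-k$ periods. By (11), problem (4) thus reduces to maximizing $\mathbb E[v(S_k)]$ over $X_0,\dots,X_{k-1}$, where

$$v(s)=\min\{(1+\lambda p_k^+)s,\ (1+\lambda p_k^-)s\}.$$

This function is positively homogeneous and satisfies $v(a+b)\ge v(a)+v(b)$, strictly if $ab<0$. Adding a constant $x>0$ to $X_{k-1}$ therefore raises $\mathbb E[v(S_k)]$ by at least

$$x\,\mathbb E[v(u_k-r)]=-\lambda x\,\Phi_k(r)\ge0,$$

where the equality is (A1). So an optimum cannot be unique, and the objective is unbounded if $\Phi_k(r)<0$.

Now let $S_0\ne0$. The returns have no atoms, so (5) gives $S_{k-1}\ne0$ almost surely under every policy. For $u_k$ close to $r$ and on the appropriate side of it, $S_k$ and $u_k-r$ then have opposite signs. This event has positive probability. The improvement is therefore strict, and no policy is optimal. ∎

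**Proof of Proposition 3.2:**

Let $K_i(\alpha)$ be the left-hand side of (13). It is continuous and concave on $[0,1]$, with $K_i(0)=0$, $K_i(1)=-\mu_i$ and maximum $\mathbb E[r-u_i]^+>\mu_i/\lambda_i>0$. So (13) has exactly two roots, both in $(0,1)$ and one on each side of the maximizers. As $Q_i$ is nondecreasing, this gives $\bar u_i^+<r<\bar u_i^-$. The inequality $\alpha_i^+<\alpha_i^-$ preserves $p_{i-1}^->p_{i-1}^+\ge0$.

The objective depends only on the joint law of the returns, so we may take $u_i=Q_i(U_i)$ with independent uniform variables $U_i$. Let $\mathbb E_i$ condition on $U_1,\dots,U_i$, and in (A2) put $\sigma_i=\operatorname{sgn}(U_i-\alpha_i^{\sigma_{i-1}})$ for $i\ge1$. Then $p_i^{\sigma_i}$ is again a martingale, and

$$\mathbb E_{i-1}[Z(u_i-r)]=(1+\lambda p_i^+)\mu_i-\lambda(p_i^--p_i^+)K_i(\alpha_i^{\sigma_{i-1}})=0 .$$

Identity (A4) follows as before. Monotonicity of $Q_i$ gives $\sigma_i(u_i-t_i)\ge0$, so the first paragraph of Step 2 applies unchanged. ∎

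**Proof that finite expected shortfall implies integrable decisions:**

Let each $X_i$ be any measurable real function of $u_1,\dots,u_i$, and suppose that $\mathbb E[-S_n]^+<\infty$. The excess return $\xi_i=u_i-r$ takes both signs with positive probability. Let $c_i>0$ be the smallest of $\Pr(\xi_i>0)$, $\Pr(\xi_i<0)$, $\mathbb E[\xi_i]^+$ and $\mathbb E[-\xi_i]^+$. For real $a$ and $x$,

$$\mathbb E[-a-x\xi_i]^+\ge c_i[-a]^+\qquad\text{and}\qquad \mathbb E[-a-x\xi_i]^+\ge c_i|x|-|a|.$$

The first bound comes from the event $x\xi_i\le0$, and the second from $[-a-x\xi_i]^+\ge[-x\xi_i]^+-|a|$. Apply them conditionally with $a=rS_{i-1}$ and $x=X_{i-1}$. Going backwards, the first shows that $\mathbb E[-S_i]^+<\infty$ for all $i$. Going forwards from the constant $S_0$, the second shows that each $X_{i-1}$, and hence each $S_i$, is integrable. ∎
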